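# CONTINUOUS GAUSSIAN MIXTURE REDUCTION WITH A NEARLY OPTIMAL NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reducing a Gaussian mixture usually involves sorting or assigning components, so the output can jump under a small change of the input. We determine, up to logarithmic factors, how many extra components are needed to remove these jumps. Let $p=d(d+3)/2$ be the number of parameters of a Gaussian on $\mathbb R^d$. Consider continuous rules that return at most $m$ components, and compare their mixture Wasserstein error with that of the best $k$-component approximation. For $m\ge Ck$, the best worst-case ratio is $\max\{1,\min\{k,kp/m\}\}$, up to a factor $O(\log(2p)\log^{3/2}(2k))$. For large $k$, a constant ratio therefore requires $\Omega(kd^2)$ components. Conversely, for every $\varepsilon>0$ we construct a continuous rule with constant ratio and $O_\varepsilon(k^{1+\varepsilon}d^2\log(2d))$ components. The bounds do not depend on the input size, weights, separation or covariance eigenvalues. The same tradeoff holds for $k$-means in $\mathbb R^p$. A related lower bound for densities shows that a continuous rule can have constant total variation error when the best $k$-component error is superexponentially small.

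## 1 INTRODUCTION

Gaussian mixture reduction keeps filters tractable and compresses Gaussian splatting scenes (Runnalls, 2007; Zhang et al., 2024; Wang et al., 2025). The input often varies over time or during training, and one would like the output to vary continuously with it. We ask what this requirement costs.

The question is prompted by Hilbert Mixture Wasserstein (HMW; Anonymous, 2027). That work sorts components in a label-independent order and reduces a mixture by merging consecutive groups. It also shows that every such order jumps somewhere along a rotating two-atom family, and it lists stability and better grouping as open directions. This leaves open whether a different reduction rule can be both accurate and continuous.

Without continuity, $k$ components attain the benchmark by definition, and adaptive sampling finds a constant-factor solution with $O(k)$ centers in any dimension (Aggarwal et al., 2009). Work on stable clustering includes bounded-speed approximation of two moving centers (Durocher & Kirkpatrick, 2008) and Lipschitz clustering of finite sets (Kovalev, 2026). Along a single trajectory of inputs, continuity costs at most a factor of two for planar $k$-center (van der Hoog et al., 2018). A rule that depends only on its current input must be consistent over families with many parameters, which turns out to be much more demanding.

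Topological limits on continuous approximation are classical (DeVore et al., 1989). The result closest in spirit to ours is that of Dym et al. (2024). They rule out continuous canonical orderings and restore continuity by averaging over a number of orderings that grows with the dimension. On the constructive side, Indyk & Price (2011) recover sparse approximations in planar earth mover's distance from linear sketches on a fixed grid. These results do not determine the component budget of a continuous reduction.

We show that continuity multiplies this budget by roughly the number of parameters per component, and we find the tradeoff for smaller budgets. The lower bound rotates many rings of components independently. The upper bound, which is the main work, uses one fixed system of overlapping balls that serves every input at every scale.

## 2 PROBLEM AND GEOMETRIC MOTIVATION

### 2.1 Gaussian mixture reduction

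Let $\mathcal M$ be the set of finitely supported probability measures on nondegenerate Gaussians on $\mathbb R^d$, and let $\mathcal M_m$ contain those with at most $m$ atoms. The mixture Wasserstein distance $D$ is the 2-Wasserstein distance on $\mathcal M$ with ground metric

$$d_{\rm BW}^2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Lambda)\big)=|\mu-\mu'|^2+\min_{O^{\mathsf T}O=I}\|\Sigma^{1/2}-O\Lambda^{1/2}\|_F^2$$

(Bhatia et al., 2019; Delon & Desolneux, 2020). Put $e_k(\mathcal P)=\inf_{\mathcal Q\in\mathcal M_k}D(\mathcal P,\mathcal Q)$.

A *$(k,m,L)$-reducer* is a $D$-continuous map $\mathcal R:\mathcal M\to\mathcal M_m$ such that

$$D(\mathcal P,\mathcal R\mathcal P)\le L\,e_k(\mathcal P)\qquad\text{for all }\mathcal P\in\mathcal M.$$

A reducer sees only the mixture, so it cannot use input labels. Let $L^*(k,m,d)$ be the infimum of the feasible $L$.

We use the features $\Psi(\mathcal N(\mu,\Sigma))=(\mu,\Sigma^{1/2})$, with the Frobenius norm on the second part. They fill an open convex cone $\mathcal K\subset\mathbb R^p$, where $p=d(d+3)/2$. Araki & Yamagami (1981) proved that $\|(X^{\mathsf T}X)^{1/2}-(Y^{\mathsf T}Y)^{1/2}\|_F\le\sqrt2\|X-Y\|_F$ for square matrices. Together with the choice $O=I$, this gives

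$$D(\mathcal P,\mathcal Q)\le W_2(\Psi_\#\mathcal P,\Psi_\#\mathcal Q)\le\sqrt2\,D(\mathcal P,\mathcal Q).\tag{1}$$

Throughout, $B(x,r)$ is a closed Euclidean ball. The letters $c,C$ denote positive universal constants whose values may change.

### 2.2 Rotating rings

Place $N$ equally weighted components at the points $\zeta v$, where $\zeta^N=1$ and $v\in\mathbb C^h$ is a unit vector. A few points around this ring approximate it well, but a rule must decide at which angles to put them. Replacing $v$ by $\zeta v$ leaves the input unchanged, and the ring has about $2h$ other directions in which to move.

For a prime $N>h$, a Borsuk–Ulam argument finds a position of the ring where the first $h-1$ angular moments of the output all vanish. There the rule either spends at least $h$ components on the ring or puts none near it. The same can be forced on many rings at once, so a budget of $m$ components serves at most $m/h$ of them.

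## 3 CONTINUOUS REDUCTION BY OVERLAPPING CELLS

We describe the construction for a finitely supported probability measure $\rho$ on $\mathbb R^p$. Let $q_k(\rho)$ be its $W_2$ distance to the measures with at most $k$ atoms, so that $q_k^2$ is the optimal $k$-means cost. If $q_k(\rho)=0$, we return $\rho$. Otherwise we set $\lambda=q_k(\rho)^2/k$.

### 3.1 Local scales

Following the facility location radii of Mettu & Plaxton (2003), define $r(x)>0$ by

$$\int\big(r(x)-|x-x'|\big)_+^2\,d\rho(x')=\lambda.\tag{2}$$

The function $r$ is 1-Lipschitz, and Lemma 10 shows that $\int r^2d\rho\le18q_k^2$. It therefore suffices to place an output atom within a small multiple of $r(x)$ of each $x$.

Let $\mathbb L=p^{-1/2}\mathbb Z^p$, and let $(\varphi_z)_{z\in\mathbb L}$ be the multilinear partition of unity. Thus $\varphi_z(x)>0$ implies $|x-z|\le1$. Fix a continuous $\psi:(0,\infty)\to[0,1]$ that equals one on $[1/2,4]$ and vanishes outside $(1/4,8)$. For each scale $s\in2^{\mathbb Z}$, define lattice weights

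$$y_s(z)=\frac4\lambda\int r(x)^2\,\psi\big(r(x)/s\big)\,\varphi_z(x/s)\,d\rho(x).\tag{3}$$

Their total mass over all scales is at most $\kappa:=360k$.

### 3.2 Candidate selection

Let $\mathcal Y$ be the set of nonnegative weights $y$ on $\mathbb L$ with total mass $\|y\|\le\kappa$, equipped with the $\ell^1$ metric. Call a measure-valued map *regular* if it is locally a finite sum $\sum_i a_i\delta_{u_i}$ with continuous $a_i\ge0$ and $u_i\in\mathbb R^p$. Atoms of a regular map can move, merge and fade out.

An *$(M,H_0)$-selector* is a regular map $\Gamma$ on $\mathcal Y$ with two properties:

1. $\Gamma(y)$ has at most $M\|y\|$ atoms.
2. If $y(B(x,3))\ge1$, then $\Gamma(y)$ has an atom within distance $H_0$ of $x$.

Our selector (Proposition 9) collapses each small connected group of mass to one point. It treats large groups with a fixed family of balls, called cells. Each sufficiently heavy cell proposes a robust center, the mass near these centers is removed, and the process repeats.

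### 3.3 Soft grouping

Dilate the atom locations of each $\Gamma(y_s)$ by $s$ and add the resulting measures to obtain $\sum_i a_i\delta_{u_i}$. With $H=H_0+2$, return

$$\nu(\rho)=\sum_i b_i\delta_{u_i},\qquad b_i=\int\frac{a_i\,(2Hr(x)-|x-u_i|)_+}{\sum_l a_l\,(2Hr(x)-|x-u_l|)_+}\,d\rho(x).\tag{4}$$

Each source atom thus divides its weight among nearby candidates. For Gaussian mixtures, a final small correction moves the output features into $\mathcal K$ (Appendix A.6).

## 4 APPROXIMATION RATIO AND COMPONENT BUDGET

Proofs of the following results are in Appendix A.

### 4.1 The tradeoff

**Theorem 1 (Price of continuity).** *Let $k,d\ge1$, $m\ge Ck$ and $L_0=\max\{1,\min\{k,kp/m\}\}$. Then*

$$c\,L_0\ \le\ L^*(k,m,d)\ \le\ C\,L_0\,\log(2p)\log^{3/2}(2k).$$

Up to logarithms, extra components do not help until $m$ reaches $p$. The ratio then falls like $1/m$ until $m$ reaches $kp$. The next two results give the two sides more precisely.

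**Theorem 2 (Necessary budget).** *For all $k,m,d\ge1$,*

$$L^*(k,m,d)\ge\max\Big\{\frac12,\ \frac1{90}\min\Big\{k,\frac{kp}m\Big\}\Big\}.$$

In particular, a reducer with ratio $L<k/90$ needs $m\ge kp/(90L)$.

**Theorem 3 (Sufficient budget).** *For all $k,d\ge1$, $A\ge1$ and $0<\varepsilon\le1$, there is a $(k,m,L)$-reducer with*

$$L\le\frac{CA}{\sqrt\varepsilon},\qquad m\le Ck+\frac{C\,k^{1+\varepsilon}\,p\log(2p)\log(2k)}{A}.$$

*The second term of the budget can be omitted if $A\ge360k$. There is also a reducer with $L\le C$ and $m\le C^pk$.*

Take $A=1$. A fixed $\varepsilon$ gives a constant ratio, and the factor $\log(2k)$ can be absorbed by halving $\varepsilon$. The choice $\varepsilon=1/\log_2(2k)$ gives ratio $O(\sqrt{\log(2k)})$ with $O(kp\log(2p)\log(2k))$ components.

### 4.2 Density error

The obstruction persists when mixtures are compared as distributions on $\mathbb R^d$. Write $\operatorname{TV}$ for the total variation distance between these distributions.

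**Theorem 4 (Gap in total variation).** *Let $d\ge2$ and $j=\lceil2m/\lfloor d/2\rfloor\rceil$, and suppose $g=\lfloor k/j\rfloor\ge1$. For every continuous $\mathcal R:\mathcal M\to\mathcal M_m$, there are $\mathcal P\in\mathcal M$ and $\mathcal Q\in\mathcal M_k$ with*

$$\operatorname{TV}(\mathcal P,\mathcal Q)\le(C/g)^{g/2},\qquad\operatorname{TV}(\mathcal P,\mathcal R\mathcal P)\ge1/3.$$

Here $g$ has order $\min\{k,kd/m\}$, and the output covariances are unrestricted.

## 5 APPLICATIONS

**Clustering.** The proofs of Theorems 1–3 work in feature space. They therefore give the same statements for $W_2$ on $\mathbb R^p$, for every $p\ge2$. The corresponding ratio of $k$-means costs is $L^2$.

**Smooth and learned compression.** The lower bounds cover continuous permutation-invariant networks. They also cover any fixed number of continuous updates from a continuous, label-independent initialization. Theorem 2 uses only equally weighted inputs of one size, at most $2p+8m$. Increasing the capacity of such a model cannot replace a larger output budget.

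**Gaussian splatting.** For fixed $d$, including $d=3$, Theorem 3 gives a continuous constant-factor reduction with $O(k)$ components. This guarantee concerns the distance $D$ and does not address rendering error.

## 6 DISCUSSION AND CONCLUSION

Jumps can be removed from mixture reduction at a constant loss of accuracy, and the budget needed is close to $kp$. Several questions remain. We have not shown that a constant ratio is possible with $kp$ times only logarithmic factors, and our upper bounds start at $m=Ck$. The construction uses the optimal value $q_k$ and cells chosen by a probabilistic argument, so we claim no running time. We also give no uniform modulus of continuity. Finally, the lower bounds are worst-case statements and allow a rule to perform well on most inputs.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified.

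## REPRODUCIBILITY STATEMENT

The paper has no experiments. Section 3 and Appendix A contain the full construction and proofs.

## A COMPLETE PROOFS

We begin with the lower bounds, then build the selector, and finally assemble the reducer.

### A.1 Unserved rings

Fix an ambient dimension $n\ge2$ and set $h=\lfloor n/2\rfloor$ and $j=\lceil2m/h\rceil$. Regard $\mathbb C^h$ as a subspace of $\mathbb R^n$. Choose an odd prime $N>h$, a number $S\ge2$, and points $z_1,\dots,z_j\in\mathbb R^n$ at mutual distance at least $2S$.

For $v\in(\mathbb S^{2h-1})^j$, let $\rho_v$ be uniform on the $jN$ points $z_i+\zeta v_i$ with $\zeta^N=1$. The group $\mathbb Z_N^j$ acts by multiplying each $v_i$ by an $N$th root of unity, and this leaves $\rho_v$ unchanged.

**Lemma 5 (Half of the rings can be missed).** *Let $v\mapsto\nu_v$ be a weakly continuous, $\mathbb Z_N^j$-invariant family of probability measures on $\mathbb R^n$ with at most $m$ atoms. There are $v$ and a set $I$ of at least $j/2$ indices such that, for each $i\in I$, every atom $u$ of $\nu_v$ satisfies*

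$$|u-z_i|\ge S\qquad\text{or}\qquad u-z_i\perp\mathbb Cv_i.$$

In either case, $u$ has distance at least one from ring $i$. The proof uses the cohomological Borsuk–Ulam method (Fadell & Husseini, 1988). Simon (2015) uses this method to annihilate Fourier coefficients in mass partition problems.

*Proof.* Let $w_i(u)$ be the Hermitian product of $v_i$ with the projection of $u-z_i$ onto $\mathbb C^h$, taken to be linear in $v_i$. It vanishes exactly when $u-z_i\perp\mathbb Cv_i$. Let $\theta_i$ be the image under $w_i$ of the measure

$$(S-|u-z_i|)_+\,|w_i(u)|^2\,d\nu_v(u).$$

This is a nonnegative measure on $\mathbb C\setminus\{0\}$. Its moments $F_{il}(v)=\int w^l\,d\theta_i(w)$, for $1\le l\le h-1$, are continuous in $v$. Under $(\zeta_1,\dots,\zeta_j)\in\mathbb Z_N^j$, the moment $F_{il}$ is multiplied by $\zeta_i^l$.

We claim that these moments have a common zero. For $h=1$ there is nothing to prove. For $h\ge2$, let $X=\mathbb S^{2h-1}/\mathbb Z_N$. Its cohomology ring over $\mathbb F_N$ is the tensor product of an exterior algebra on a class of degree one with $\mathbb F_N[e]/(e^h)$ (Hatcher, 2002, Example 3.41). One may take $e$ to be the Euler class of the standard complex line bundle $\xi$ on $X$.

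The moments form a section of $\bigoplus_{i,l}\xi_i^{\otimes l}$ over $X^j$, where $\xi_i$ is pulled back from factor $i$. The Euler class of this bundle is

$$\pm\big((h-1)!\big)^j\prod_{i=1}^je_i^{h-1}.$$

It is nonzero by the Künneth formula and because $N>h$ is prime. Hence the section vanishes at some $v$.

At this $v$, suppose that $\theta_i$ is nonzero and has distinct atoms $t_1,\dots,t_a$ with $a<h$. Integrating the polynomial $\prod_{b\le a}(w-t_b)$ gives $0=\theta_i(\mathbb C)\prod_b(-t_b)$, a contradiction. So every nonzero $\theta_i$ uses at least $h$ atoms of $\nu_v$. The open balls of radius $S$ about the $z_i$ are disjoint, so at most $m/h\le j/2$ of the $\theta_i$ are nonzero. Take $I=\{i:\theta_i=0\}$. □

### A.2 The lower bounds

*Proof of Theorem 2.* We first show that $L^*\ge1/2$. Take $n>m$ components with identity covariance, means $3^i\mathbf e_1$ and weights $Z9^{-i}$ for $1\le i\le n$, where $Z$ normalizes the weights. The open balls of radius $3^i/2$ about these means are disjoint. The means of any $\mathcal Q\in\mathcal M_m$ miss at least $n-m$ of them, so $D(\mathcal P,\mathcal Q)^2\ge(n-m)Z/4$. The single component $\mathcal N(0,I)$ gives $e_k(\mathcal P)^2\le nZ$. Let $n\to\infty$.

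Now use A.1 in dimension $p$, with $S=2$. Since $h\ge p/3$, we have $j\le7\max\{1,m/p\}$, and hence

$$\min\{k,kp/m\}\le7k/j.$$

If $j>k$, the bound $1/2$ already suffices. Assume $j\le k$.

The cone $\mathcal K$ contains arbitrarily large balls, so we can arrange that $B(z_i,1)\subset\mathcal K$ for all $i$. Then $\rho_v=\Psi_\#\mathcal P_v$ for a continuous family of mixtures $\mathcal P_v$. Apply Lemma 5 to $\nu_v=\Psi_\#\mathcal R\mathcal P_v$. At the resulting $v$, at least half of the source mass must travel a distance of at least one. Thus $W_2^2(\rho_v,\nu_v)\ge1/2$, and (1) gives $D(\mathcal P_v,\mathcal R\mathcal P_v)\ge1/2$.

Placing $g=\lfloor k/j\rfloor$ equally spaced points on each circle gives $e_k(\mathcal P_v)\le\pi/g\le2\pi j/k$. Therefore $L\ge k/(4\pi j)$, and the claim follows from $28\pi<90$. □

By Bertrand's postulate we may take $N\le4h$. The ring inputs then have $jN\le2p+8m$ components, as stated in Section 5. The elementary bound $1/2$ uses the separate input in the first paragraph.

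*Proof of Theorem 4.* Use A.1 in dimension $d$, with $N>\max\{h,g\}$. Let $\mathcal P_v$ have means distributed as $\rho_v$ and common covariance $\sigma^2I$, where $\sigma=1/50$. Choose $S'\ge1$ with $\Pr(1+\sigma|Z|>S')\le0.05$ for a standard Gaussian $Z$ in $\mathbb R^d$, and set $S=(100j+1)S'$.

Apply Lemma 5 to the distribution of the output means. For $i\in I$, let $U_i$ be the set of $x\in B(z_i,S')$ for which the projection of $x-z_i$ onto $\mathbb Cv_i$ has length in $[19/20,21/20]$. Each source component on ring $i$ gives $U_i$ probability at least $1-e^{-25/8}-0.05>0.9$. The source therefore gives $U=\bigcup_{i\in I}U_i$ probability at least $0.45$.

Consider an output component with mean $u$, and an index $i\in I$.

- If $|u-z_i|\ge S$, project onto the direction $z_i-u$. A centered univariate Gaussian has density at most $1/(2|t|)$ at $t$. Hence $U_i$ has probability at most $S'/(S-S')=1/(100j)$.
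- If $|u-z_i|<S$, which happens for at most one $i$, the planar projection is a centered Gaussian. Its length is a standard Rayleigh variable times an independent factor. The logarithm of that Rayleigh variable has density at most $2/e$. Hence $U_i$ has probability at most $(2/e)\ln(21/19)<0.08$.

The output gives $U$ probability at most $0.09$, so $\operatorname{TV}(\mathcal P_v,\mathcal R\mathcal P_v)>1/3$.

To define $\mathcal Q$, replace each $N$-gon by a regular $g$-gon on the same circle. We use the standard moment comparison (see Ma et al., 2024). Center one circle at zero, and let $\eta$ be the difference of the two uniform polygon measures. Its moments of degree below $g$ vanish, and each moment tensor has norm at most two. If $\gamma$ is the $\mathcal N(0,\sigma^2I)$ density, then

$$\|\eta*\gamma\|_1^2\le\int\frac{(\eta*\gamma)^2}{\gamma}=\iint e^{\langle x,x'\rangle/\sigma^2}d\eta(x)\,d\eta(x')\le4\sum_{l\ge g}\frac{\sigma^{-2l}}{l!}\le(C/g)^g.$$

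Take square roots and average over the rings. □

### A.3 A universal system of cells

Fix $\kappa\ge2$ and $0<\varepsilon\le1$, and let $\bar\Phi$ be the standard normal upper tail. Set

$$\sigma^{-2}=1+\tfrac\varepsilon4\ln\kappa,\qquad\alpha=\bar\Phi(1/\sigma),\qquad\ell=C_1\varepsilon^{-1/2},\qquad\beta=e^{-\ell^2/(8\sigma^2)}.$$

Since $\bar\Phi(t)\ge ce^{-t^2}$ for $t\ge0$, we have $\alpha\ge c\kappa^{-\varepsilon/4}$. Also $\beta\le e^{-C_1^2/8}\kappa^{-C_1^2/32}$. A large universal $C_1$ therefore ensures that

$$\beta\le10^{-5}\alpha^2/\kappa.\tag{5}$$

Put $R=\sqrt{(p+2)/\alpha}$ and $\Delta=4R\sqrt p$. Let $\Delta'$ be the least multiple of $p^{-1/2}$ that exceeds $\Delta+2R$. The cube $[0,2\Delta')^p$ contains $V=(2\Delta'\sqrt p)^p$ lattice points. Finally, set

$$\tau=\alpha/16,\qquad J=\log_2(2\kappa/\tau),\qquad T_0=3+\ln V,\qquad T=2000JT_0/\alpha.$$

Then $J\le C\log\kappa$ and $T_0\le Cp\log(2p/\alpha)$, so

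$$T/\alpha\le C\alpha^{-3}p\log(2p)\log\kappa\le C\kappa^\varepsilon p\log(2p)\log\kappa.\tag{6}$$

Call two points *far* if their distance exceeds $\ell$.

**Lemma 6 (Cells).** *There is a countable family of balls, called cells, with the following properties.*

1. *Each lattice point lies in at most $2T$ cells.*
2. *Any two lattice points at distance at most two, possibly equal, share at least $\alpha T/2$ cells.*
3. *For every set of $n$ lattice points, at most $2T_0n+2\beta Tn(n-1)$ cells contain a far pair from the set.*

In the third property, the dimension-dependent term $T_0$ is paid once per point instead of once per pair. This makes the final budget nearly linear in $k$. The proof combines random balls, as in locality-sensitive hashing (Andoni & Indyk, 2006), with periodic random covering (Erdős & Rogers, 1962).

*Proof.* Write the $\mathcal N(0,\sigma^2I_p)$ density as $\gamma(|x|)$, and define a measure on radii by $\omega([t,\infty))=\gamma(t)$. Give the set of balls $B(o,t)$ the measure $do\,\omega(dt)$. The balls containing both $x$ and $x'$ have measure

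$$\int\min\{\gamma(|o-x|),\gamma(|o-x'|)\}\,do=2\bar\Phi\Big(\frac{|x-x'|}{2\sigma}\Big).$$

This equals one if $x=x'$. It is at least $2\alpha$ if $|x-x'|\le2$, and at most $\beta$ for a far pair.

Under the probability law on balls containing $x$, the vector $o-x$ is $\mathcal N(0,\sigma^2I_p)$. Given $t$, it is uniform in $B(0,t)$. Thus $\mathbb Et^2=(p+2)\sigma^2\le p+2$, and the event $t>R$ has probability at most $\alpha$. Discard all radii above $R$. Pairs at distance at most two retain measure at least $\alpha$.

Sample a Poisson process of balls with $T$ times this truncated intensity and centers in $[0,\Delta')^p$. Extend it periodically under $\Delta'\mathbb Z^p\subset\mathbb L$. Call a lattice set *local* if its $\ell^\infty$ diameter is at most $\Delta$. The balls meeting a local set have centers in a cube of side less than $\Delta'$, where the periodic process has the ordinary Poisson law. Up to periodic translation, there are at most $V^n$ local sets of size $n$.

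By Poisson tail bounds and a union bound, property 1 fails with probability at most $Ve^{-T/3}\le e^{-3}$. Property 2 fails with probability at most $V^2e^{-\alpha T/8}\le e^{-6}$.

For a local set of size $n$, the number $X$ of cells containing a far pair is Poisson with mean at most $\beta Tn(n-1)/2$. Since $\mathbb Ee^X\le e^{2\mathbb EX}$,

$$\Pr\big(X>T_0n+\beta Tn(n-1)\big)\le e^{-T_0n}.$$

The union over all local sets has probability at most $\sum_{n\ge1}e^{-3n}<0.06$. Fix a realization in which none of these failures occurs.

Now take any set of $n$ lattice points, and choose one far pair in each cell that contains one. Each chosen pair has $\ell^1$ distance at most $2R\sqrt p=\Delta/2$. A randomly shifted grid of side $\Delta$ separates it with probability at most $1/2$, so some shift keeps at least half of the chosen pairs together. Apply the local bound in each grid cube and sum. The result is at most $T_0n+\beta Tn(n-1)$, which proves property 3. □

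### A.4 Selection by repeated removal

Fix $y\in\mathcal Y$. A lattice point $z$ is *dense* if $y(B(z,2))\ge1/2$. A cell $E$ is *heavy* if $y(E)\ge\tau$. A lattice point $z\in E$ is *typical in $E$* if $y(E\setminus B(z,\ell))\le y(E)/4$.

**Lemma 7 (Progress in one round).** *The dense points that are typical in no heavy cell have total weight at most $\|y\|/2$.*

Lemma 6 concerns only finite point sets. We transfer it to arbitrary weights by sampling at the scale of a cell's mass, in the manner of Clarkson & Shor (1989).

*Proof.* Let $z$ be dense, and choose weights $y'\le y$ of mass $1/2$ on $B(z,2)$. Property 2 gives $\sum_{E\ni z}y'(E)\ge\alpha T/4$. By property 1, cells that are not heavy contribute at most $2T\tau=\alpha T/8$. Each other cell contributes at most $1/2$. Hence $z$ lies in at least $\alpha T/4$ heavy cells.

For a heavy cell, define

$$F(E)=\frac1{y(E)}\sum_{z,z'\in E,\ |z-z'|>\ell}y(z)y(z'),$$

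where the sum is over ordered pairs. The points of $E$ that are not typical have weight at most $4F(E)$.

Group the heavy cells according to $t/2\le y(E)<t$, where $t=2^i\tau$ and $1\le i\le J$. Fix $t$ and sample a Poisson process on $\mathbb L$ with intensity $y/t$. For a cell in this group, the probability that it receives exactly two sample points and that they are far is

$$e^{-y(E)/t}\,\frac{y(E)F(E)}{2t^2}\ \ge\ \frac{F(E)}{4et}.$$

The sample size is Poisson with mean $\|y\|/t$, and it bounds the number of distinct sample points. Apply property 3 and take expectations to obtain

$$\sum_{E\text{ in the group}}\frac{F(E)}{4et}\le\frac{2T_0\|y\|}t+\frac{2\beta T\|y\|^2}{t^2}.$$

Summing over the groups, with $\sum1/t\le1/\tau$, gives

$$\sum_{E\text{ heavy}}F(E)\le8e\|y\|\big(JT_0+\beta T\kappa/\tau\big).$$

Each point in the statement fails to be typical in at least $\alpha T/4$ heavy cells containing it. By (5), the total weight of these points is at most

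$$\frac{16}{\alpha T}\sum_{E\text{ heavy}}F(E)\le128e\|y\|\Big(\frac1{2000}+\frac{16}{10^5}\Big)\le\frac{\|y\|}2.\qquad\square$$

**Lemma 8 (Continuous selection from cells).** *There is a regular map $\Gamma_1$ on $\mathcal Y$ such that $\Gamma_1(y)$ has at most $128T\|y\|/\alpha$ atoms. If $y(B(x,1))\ge1$, one of them lies within $5\ell+1$ of $x$.*

The removal of served mass follows the pattern of iterative sparse recovery (Gilbert et al., 2007), with every step made continuous.

*Proof.* For a cell with $y(E)>0$, let $u_E$ minimize

$$u\mapsto\sum_{z\in E\cap\mathbb L}y(z)\sqrt{\ell^2+|u-z|^2}.$$

The sum is finite and strictly convex, and its minimizer lies in $E$. Hence $u_E$ is unique and continuous in $y$.

If $z$ is typical in $E$, then $|u_E-z|\le4\ell$. To see this, move $u$ from $z$ to a point at distance $t>4\ell$. The square roots belonging to points within $\ell$ of $z$ increase by at least $t-(1+\sqrt2)\ell$, and these points carry at least three quarters of the weight. The other square roots decrease by at most $t$. The average change is at least $t/2-\frac34(1+\sqrt2)\ell>0$.

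Define

$$\Gamma_0(y)=\sum_E\big(2y(E)/\tau-1\big)_+\,\delta_{u_E}.$$

Since $\sum_Ey(E)\le2T\|y\|$, this measure has at most $4T\|y\|/\tau=64T\|y\|/\alpha$ atoms. It is regular: on the open ball of radius $\tau/4$ about $y_*$, only the finitely many cells with $y_*(E)>\tau/4$ can contribute, and their masses stay positive.

Now put

$$y^+(z)=y(z)\,\min\big\{1,\big(2y(B(z,2))-1\big)_+\big\}\,\Big(1-\int\big(5-|z-u|/\ell\big)_+\,\Gamma_0(y)(du)\Big)_+.$$

Both multipliers lie in $[0,1]$ and are continuous in $y$ for each $z$. By dominated convergence, $y\mapsto y^+$ is continuous in $\ell^1$. The first multiplier vanishes if $z$ is not dense. The second vanishes if $z$ is typical in a heavy cell, because that cell contributes weight at least one within distance $4\ell$. Lemma 7 gives $\|y^+\|\le\|y\|/2$.

Set $y^{(0)}=y$ and $y^{(i+1)}=(y^{(i)})^+$. With $n=\lceil\log_2\kappa\rceil$, let $\Gamma_1(y)=\sum_{i=0}^n\Gamma_0(y^{(i)})$. This map is regular, and a geometric sum gives the atom count.

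Suppose that $y(B(x,1))\ge1$ and that no atom lies within $5\ell+1$ of $x$. By induction, both multipliers equal one on $B(x,1)$ in every round. Then $1\le\|y^{(n+1)}\|\le2^{-n-1}\kappa\le1/2$, a contradiction. □

### A.5 Collapsing small groups

**Proposition 9 (Selector).** *For $A\ge1$, there is an $(M,H_0)$-selector with*

$$M\le2+C\kappa^\varepsilon p\log(2p)\log\kappa/A,\qquad H_0\le CA/\sqrt\varepsilon.$$

*If $A\ge\kappa$, one can take $M=2$. There is also a $(C^p,3)$-selector.*

A connected group either has diameter $O(A)$ or carries mass at least $A$ near each of its points. Only the second kind needs cells. The first kind is handled by the stability of single linkage (Carlsson & Mémoli, 2010).

*Proof.* Put $f(z)=y(B(z,4))$ for $z\in\mathbb L$. This function is summable. A *chain* is a finite sequence of lattice points with steps of length at most eight. Let $b(z,z')$ be the supremum, over chains from $z$ to $z'$, of the minimum of $f$ along the chain, including its endpoints. Then $b$ is symmetric, is 1-Lipschitz in $y$, and satisfies

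$$b(z,z'')\ge\min\{b(z,z'),b(z',z'')\}.\tag{7}$$

For $f(z)>1/4$, define

$$w(z,z')=\big(\min\{b(z,z'),\tfrac12\}-\tfrac14\big)_+,\qquad u_z=\frac{\sum_{z'}w(z,z')\,z'}{\sum_{z'}w(z,z')}.$$

The denominator is positive because $b(z,z)=f(z)$. Set $\Gamma_2(y)=\sum_z(f(z)-1/2)_+\delta_{u_z}$.

This map is regular. On the open ball of radius $1/8$ about $y_*$, with corresponding function $f_*$, only points with $f_*(z)>3/8$ can contribute atoms, and their $u_z$ remain defined. Only points with $f_*(z')>1/8$ enter the averages. Both sets are finite.

If $f(z),f(z')>1/2$ and $|z-z'|\le8$, then $b(z,z')>1/2$. By (7), $w(z,\cdot)=w(z',\cdot)$, so $u_z=u_{z'}$. Distinct atoms therefore come from disjoint balls of radius four, each of mass above $1/2$. Hence $\Gamma_2(y)$ has at most $2\|y\|$ atoms.

Suppose $y(B(x,3))\ge1$. A nearest lattice point $z$ satisfies $|z-x|\le1/2$ and $f(z)\ge1$. If $|u_z-z|\le85A$, then $\Gamma_2$ serves $x$.

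Otherwise, some chain on which $f>1/4$ leads from $z$ to a point at distance more than $85A$. For $0\le i\le\lceil4A\rceil\le5A$, take its first point at distance at least $17i$ from $z$. That point has distance less than $17i+8$. The balls of radius four about the chosen points are disjoint and lie in $B(z,97A)$. Thus

$$y(B(z,97A))>A.\tag{8}$$

This is impossible if $A\ge\kappa$, and in that case $\Gamma_2$ is the required selector.

In general, form $\tilde y$ by moving the mass $y(z')/A$ to a fixed nearest lattice point of $z'/(200A)$, for each $z'\in\mathbb L$. This is a continuous linear map with $\|\tilde y\|=\|y\|/A$. Under (8), we have $\tilde y(B(z/(200A),1))\ge1$. Dilate the atom locations of $\Gamma_1(\tilde y)$ by $200A$ and add the result to $\Gamma_2(y)$. Lemma 8 provides an atom within $200A(5\ell+1)$ of $z$, and (6) gives the count.

For the last claim, a volume comparison shows that any ball of radius three contains at most $n_p\le C^p$ lattice points. The map $y\mapsto\sum_z\big(y(z)-1/(2n_p)\big)_+\delta_z$ is then a $(2n_p,3)$-selector. □

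### A.6 The reducer

**Lemma 10 (Scale decomposition).** *Suppose $q_k(\rho)>0$. The quantities in (2) and (3) have the following properties.*

1. *$\int r^2d\rho\le18k\lambda$ and $\sum_s\|y_s\|\le360k$.*
2. *For every $x\in\mathbb R^p$, there are a point $x_*$ and a scale $s\le r(x)$ with $|x-x_*|\le2r(x)$ and $y_s(B(x_*/s,3))\ge1$.*
3. *The map $\rho\mapsto(y_s)_s$ is continuous from $W_2$ to $\ell^1(2^{\mathbb Z}\times\mathbb L)$.*

The first inequality is a quadratic version of an estimate of Bădoiu et al. (2005). It lets all scales share one budget.

*Proof.* Let $o_1,\dots,o_k$ be optimal centers, and partition space by the nearest center. By (2), $r(o_i)^2\rho(B(o_i,r(o_i)/2))\le4\lambda$. Outside this ball, $r(o_i)\le2|x-o_i|$. Integrating $r(x)^2\le2r(o_i)^2+2|x-o_i|^2$ over each part gives

$$\int r^2d\rho\le8k\lambda+10q_k^2=18k\lambda.$$

For each $x$, at most five scales have $\psi(r(x)/s)>0$. This proves the first claim.

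For the second claim, start at $x$. Whenever the current point $x'$ has a point $x''\in B(x',r(x'))$ with $r(x'')<r(x')/2$, move to $x''$. Since $r\ge\sqrt\lambda$, the process stops at some $x_*$ with $|x-x_*|\le2r(x)$ and $r_*:=r(x_*)\le r(x)$. On $B(x_*,r_*)$ we have $r_*/2\le r\le2r_*$, and by (2) this ball has $\rho$-mass at least $\lambda/r_*^2$. Choose $s$ with $s\le r_*<2s$. Then $\psi(r/s)=1$ on the ball, and

$$y_s(B(x_*/s,3))\ge\frac4\lambda\cdot\frac{r_*^2}4\cdot\frac\lambda{r_*^2}=1.$$

For the third claim, let $\rho_n\to\rho$ in $W_2$. Since $q_k$ is 1-Lipschitz, $\lambda_n\to\lambda$. The left side of (2) is jointly continuous, and it is strictly increasing in the radius wherever it is positive. So the 1-Lipschitz functions $r_n$ converge to $r$ locally uniformly, with a common linear growth bound. Convergence in $W_2$ makes $|x|^2$ uniformly integrable. Hence each coordinate in (3) converges, and so does the total mass $(4/\lambda)\int r^2\sum_s\psi(r/s)\,d\rho$. Scheffé's lemma gives convergence in $\ell^1$. □

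*Proof of Theorem 3.* Take a selector from Proposition 9 with $\kappa=360k$, and first suppose $q_k(\rho)>0$.

*Budget and error.* By Lemma 10, the candidate measure of Section 3.3 has at most $M\kappa$ atoms, and one of them lies within $Hr(x)$ of each $x$. The denominator in (4) is therefore positive. The measure $\nu(\rho)$ depends on the candidate measure but not on how it is written as a sum. The coupling in (4) moves each $x$ by at most $2Hr(x)$, so

$$W_2(\rho,\nu(\rho))\le2\sqrt{18}\,H\,q_k(\rho).\tag{9}$$

*Continuity.* A selector returns zero when $\|y_s\|<1/M$. By the $\ell^1$ continuity in Lemma 10, only finitely many scales contribute near a given $\rho$. The candidate measure is thus a regular function of $\rho$. In a local representation, each integrand in (4) is bounded by one and jointly continuous in $(x,\rho)$. The weights $b_i$ and locations $u_i$ are continuous, and hence so is $\nu$.

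If $q_k(\rho)=0$, then $\rho$ has at most $k$ atoms and $\nu(\rho)=\rho$. For any other input $\rho'$, we have $q_k(\rho')\le W_2(\rho',\rho)$. So (9) gives $W_2(\nu(\rho'),\rho)\le(1+2\sqrt{18}H)W_2(\rho',\rho)$, which proves continuity at $\rho$.

*Return to Gaussians.* Apply the construction to $\rho=\Psi_\#\mathcal P$. Project each output atom onto the closure of $\mathcal K$, then add $q_k(\rho)\,(0,I/\sqrt d)$. When $q_k(\rho)>0$, the resulting atoms lie in $\mathcal K$. When $q_k(\rho)=0$, nothing changes. This correction is continuous and does not increase the atom count. Projection does not increase distances to source atoms, so the error grows by at most $q_k(\rho)$.

Invert $\Psi$ to obtain $\mathcal R\mathcal P$. By (1), $\mathcal R$ is continuous and $q_k(\rho)\le\sqrt2\,e_k(\mathcal P)$. It has ratio at most $CH$ and at most $360Mk$ components. The three selectors of Proposition 9 give the three assertions. □

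*Proof of Theorem 1.* The lower bound is Theorem 2. For the upper bound, let $C_2$ be the constant in Theorem 3 and assume $m\ge2C_2k$. Take $\varepsilon=1/\log_2(2k)$, so that $k^\varepsilon\le2$, and

$$A=\max\{1,\ 4C_2\,kp\log(2p)\log(2k)/m\}.$$

The reducer has at most $m$ components and ratio at most $C\max\{1,kp/m\}\log(2p)\log^{3/2}(2k)$. The alternative choice $A=360k$ and $\varepsilon=1$ also fits the budget, with ratio at most $Ck$. The better of the two proves the claim. □
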